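# A Short Proof of Convergence for the Mean Shift with Uniform Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mean shift procedure repeatedly moves a spherical window to the average of the data points inside it. For finite data and a nonempty initial window, Comaniciu and Meer proved that the Epanechnikov density estimates along the path converge. We give a short proof which evaluates one affine function at the mean. It needs no intersection of windows, no bound function to be maximized, and no limit argument. It yields the original lower bound on the density increase, and also termination after finitely many steps. The same argument recovers the known description of the modes without differentiation.

## 1 Introduction

An iterative smoothing or clustering method can be left to run unattended only if it is known to stop. For the mean shift procedure, introduced by Fukunaga and Hostetler [6] and studied by Cheng [2], this is not immediate. A step in the direction of the density gradient might overshoot, since points enter and leave the window along the way.

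Comaniciu and Meer [3, Theorem 1] settled the question for the uniform kernel, by showing that the Epanechnikov density estimate increases at every move and therefore converges. Later proofs use the convexity of the kernel profile [4], or treat the procedure as a bound optimization [5, 7, 8, 9]. The closest earlier work, and the simplest published treatment of this case known to us, is that of Huang, Fu and Sidiropoulos [7].

In this paper we regard the effect of a step as a function of the *data point*, with the old and new window centers held fixed. Inside the window this effect is bounded below by an affine function, so the data in the window can be replaced by their mean. The theorem follows at once, for any finite data set, any dimension and radius, and any nonempty initial window. The statements of both theorems below are known. Our contribution is the shorter derivation, which uses no cited result.

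Section 2 fixes the notation. Section 3 gives the proof and compares it with the earlier ones. The modes are described in Section 4.

## 2 Density Estimation

Fix points $\mathbf{x}_1,\ldots,\mathbf{x}_n\in R^d$, not necessarily distinct, and a radius $h>0$. The *Epanechnikov density estimate* is $\hat f=CF$, where

$$F(\mathbf{y})=\sum_{i=1}^n \max\left\{0,\;h^2-\|\mathbf{x}_i-\mathbf{y}\|^2\right\},\qquad C=\frac{d+2}{2nc_dh^{d+2}}, \tag{1}$$

and $c_d$ is the volume of the unit ball. We call the $i$-th term of $F$ the *contribution* of $\mathbf{x}_i$.

The *window* $S_h(\mathbf{y})$ is the Euclidean ball of radius $h$ around $\mathbf{y}$. The windows may be taken all open or all closed. Starting from any $\mathbf{y}_1\in R^d$, the *mean shift procedure with uniform kernel* computes

$$\mathbf{y}_{k+1}=\frac1{n_k}\sum_{\mathbf{x}_i\in S_h(\mathbf{y}_k)}\mathbf{x}_i, \tag{2}$$

where $n_k$ counts the data points in $S_h(\mathbf{y}_k)$, with multiplicity. The first step is defined only if $n_1\ge1$.

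## 3 Convergence

The following statement contains Theorem 1 of [3], together with the estimate (13) obtained in its proof.

**Theorem 1** *If the initial window contains a data point, then every step of (2) is defined, and*

$$\hat f(\mathbf{y}_{k+1})-\hat f(\mathbf{y}_k)\;\ge\; C\,n_k\|\mathbf{y}_{k+1}-\mathbf{y}_k\|^2. \tag{3}$$

*The sequences $\{\mathbf{y}_k\}$ and $\{\hat f(\mathbf{y}_k)\}$ are constant from some index on. In particular, both converge.*

**Proof** Suppose $n_k\geq 1$. The function

$$g(\mathbf{x})=\|\mathbf{x}-\mathbf{y}_k\|^2-\|\mathbf{x}-\mathbf{y}_{k+1}\|^2$$

is affine, because the terms $\|\mathbf{x}\|^2$ cancel. Its average over the data in $S_h(\mathbf{y}_k)$ is therefore its value at their mean $\mathbf{y}_{k+1}$.

Move the center from $\mathbf{y}_k$ to $\mathbf{y}_{k+1}$. The contribution of a point in $S_h(\mathbf{y}_k)$ goes from $h^2-\|\mathbf{x}_i-\mathbf{y}_k\|^2$ to at least $h^2-\|\mathbf{x}_i-\mathbf{y}_{k+1}\|^2$. The other contributions start at zero and cannot decrease. Hence

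$$F(\mathbf{y}_{k+1})-F(\mathbf{y}_k)\;\ge\sum_{\mathbf{x}_i\in S_h(\mathbf{y}_k)}g(\mathbf{x}_i)\;=\;n_k\,g(\mathbf{y}_{k+1})\;=\;n_k\|\mathbf{y}_{k+1}-\mathbf{y}_k\|^2, \tag{4}$$

which is (3). Thus either $\mathbf{y}_{k+1}=\mathbf{y}_k$ or $F(\mathbf{y}_{k+1})>0$, and in both cases $n_{k+1}\ge1$.

The data have finitely many subsets, so the procedure visits finitely many locations. Let $\mathbf{y}_m$ be one at which $F$ is largest. Then (4) forces $\mathbf{y}_{m+1}=\mathbf{y}_m$, and the procedure stays there. ∎

### 3.1 Comparison to Earlier Proofs

The proof in [3] divides the old window into the part shared with the new window and the part left behind. It counts the points in each, bounds the correction due to those left behind, recombines the sums, and expands them. In (4) we never ask which points the new window contains.

The bound optimization proofs construct an auxiliary function of the window center and check three properties: it bounds the objective, it touches the objective at $\mathbf{y}_k$, and its optimum is at $\mathbf{y}_{k+1}$. This gives weak monotonicity, and hence convergence of the density values. Strict increase and termination are then argued separately.

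| | Weak monotonicity | Strict increase | Termination |
|---|---|---|---|
| Huang et al. [7] | Bound function with three properties (Lemma 4) | Expansion of two sums of squares (Lemma 5) | Telescoping sum and least distance between subset means (Theorem 1) |
| Razakarivony and Barrau [8] | Bound function with three properties | Four sums over parts of two windows | Finitely many locations, then nested sets of active points |
| This paper | Line (4) | Line (4) | Line (4) at the best location visited |

Our proof solves no optimization problem. In particular, it does not assume that the mean minimizes a sum of squared distances. It uses only that averaging commutes with an affine map. The cited papers do cover additional ground: other kernels in [4, 9], other distances in [8], and a modified iteration in [7].

The saving is in the number of steps, and the underlying inequality is the same as in the earlier proofs. Each ingredient also has a precedent.

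- The comparison of contributions is the Epanechnikov case of the tangent inequality used in [4, 5].
- The equalities in (4) amount to the classical parallel axis identity. The cancellation behind them is the one that makes a perpendicular bisector a hyperplane, and it is used for general Bregman divergences in [1].
- The finiteness of the set of means is used for termination in [4, 7, 8].

### 3.2 Discussion

One might hope to shorten the proof further by using only the finiteness of the data and the symmetry and convexity of the window. This is impossible, because the theorem fails for square windows.

Take six points in the plane: two copies of the origin, and

$$\mathbf{a}=(24,12),\quad \mathbf{b}=(-12,24),\quad -\mathbf{a},\quad -\mathbf{b}.$$

Let $h=20.5$, and use in (2) the axis-parallel square of side $2h$. The distances to the data in the maximum norm, and the resulting means, are as follows.

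| Center | $\mathbf{0}$ | $\mathbf{a}$ | $\mathbf{b}$ | $-\mathbf{a}$ | $-\mathbf{b}$ | Mean of the window |
|---|---|---|---|---|---|---|
| $(8,4)$ | 8 | 16 | 20 | 32 | 28 | $(\mathbf{a}+\mathbf{b})/4=(3,9)$ |
| $(3,9)$ | 9 | 21 | 15 | 27 | 33 | $\mathbf{b}/3=(-4,8)$ |

Two steps rotate the center $(8,4)$ through a right angle about the origin. This rotation preserves both the data and the shape of the window, so the path has period eight. Along it $F$ alternates between $780.75$ and $660.5$. Any proof must therefore use a property of the ball which the square lacks. Ours uses that the ball is the region where a contribution is given by the quadratic in (1).

## 4 Modes

A fixed point of the procedure need not be a local maximum of the density. This was shown in [7, Propositions 1 and 2], where the local maxima are characterized by computing directional derivatives and Hessians. The argument of Section 3 gives the characterization directly.

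**Theorem 2** *Suppose $S_h(\mathbf{y})$ contains a data point. Then $\mathbf{y}$ is a local maximum of $\hat f$ if and only if it is the mean of the data in its window and no data point lies at distance exactly $h$ from it. Such a maximum is strict.*

**Proof** Call a set $I$ of indices *admissible* if it contains every $i$ with $\|\mathbf{x}_i-\mathbf{y}\|<h$ and no $i$ with $\|\mathbf{x}_i-\mathbf{y}\|>h$. At $\mathbf{y}$, the contribution of $\mathbf{x}_i$ is then $h^2-\|\mathbf{x}_i-\mathbf{y}\|^2$ for $i\in I$, and zero otherwise. Let $I$ be admissible and nonempty, and let $\mathbf{m}$ be the mean of its points. For any $\mathbf{z}$, the argument for (4), with $g(\mathbf{x})=\|\mathbf{x}-\mathbf{y}\|^2-\|\mathbf{x}-\mathbf{z}\|^2$, gives

$$F(\mathbf{z})-F(\mathbf{y})\;\ge\;|I|\left(\|\mathbf{m}-\mathbf{y}\|^2-\|\mathbf{m}-\mathbf{z}\|^2\right). \tag{5}$$

Let $\mathbf{y}$ be a local maximum. Then $\mathbf{m}=\mathbf{y}$, since otherwise (5) would give $F(\mathbf{z})>F(\mathbf{y})$ for every $\mathbf{z}\neq\mathbf{y}$ on the segment from $\mathbf{y}$ to $\mathbf{m}$. Thus $\mathbf{y}$ is the mean of its window, and

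$$\sum_{i\in I}(\mathbf{x}_i-\mathbf{y})=\mathbf{0} \tag{6}$$

for every admissible $I$ (trivially so if $I$ is empty). If $\|\mathbf{x}_j-\mathbf{y}\|=h$, there are two admissible sets which differ only in $j$. Subtracting their equations (6) gives $\mathbf{x}_j=\mathbf{y}$, contradicting $h>0$.

Conversely, suppose the two conditions hold, and let $I$ index the data in $S_h(\mathbf{y})$. For $\mathbf{z}$ near $\mathbf{y}$, the window $S_h(\mathbf{z})$ contains the same data points, so (5) is an equality. Since $\mathbf{m}=\mathbf{y}$, it reads $F(\mathbf{z})-F(\mathbf{y})=-|I|\,\|\mathbf{z}-\mathbf{y}\|^2$. Hence $\mathbf{y}$ is a strict local maximum. ∎

## 5 Conclusions

For the mean shift with a uniform kernel on a Euclidean ball, the change in the Epanechnikov estimate is bounded below by the sum of an affine function over the data in the window. Evaluating this function at the mean proves the convergence theorem of Comaniciu and Meer with its original constant. Finite termination and the description of the modes follow from the same observation.
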